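# A Short Proof that Planar k-means is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

The planar k-means problem asks for $k$ centers in the plane that minimize the total squared distance from a given set of points to their nearest centers. Mahajan, Nimbhorkar and Varadarajan, and independently Vattani, proved that it is NP-hard. We give a short, self-contained proof by a reduction from ordinary 3-SAT. It uses no graph drawing, weights or rounding: the instance is an explicit set of $N$ distinct integer points in a square of side $O(\sqrt N)$.

## 1. Introduction

An instance of the k-means problem consists of a finite set of points in Euclidean space and an integer $k$. The task is to place $k$ centers, anywhere in the space, so that the squared distances from the points to their nearest centers have the least possible sum.

The problem is solvable in polynomial time when $k$ and the dimension are both fixed [8]. Faster exact algorithms in low dimensions appear in [2, 3], and there are approximation schemes in every fixed dimension [4, 6]. In unbounded dimension the problem is NP-hard already for $k=2$ [1, 5]. Dasgupta [5] asked about the plane, with $k$ part of the input, and two independent proofs of hardness followed.

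Mahajan, Nimbhorkar and Varadarajan [10] reduce from planar 3-SAT. They draw the formula on a grid, turn its variables into circuits of repeated points, deform the circuits to correct parities, and round the resulting irrational coordinates. Vattani [14] reduces from Exact Cover by 3-Sets. He avoids graph drawing by using parallel rows of weighted points, with weights and distances tuned on several scales. More recently, Bai et al. [2] reduce 3-SAT to k-means through grid layouts, to obtain conditional running-time lower bounds in every fixed dimension $d\ge2$.¹

This note gives a simpler proof of the main theorem of [10], which is the first assertion below.

**Theorem 1.** *It is NP-hard to decide, for a finite set $S\subset\mathbb Q^2$, an integer $k\ge1$ and a rational number $R$, whether some $c_1,\dots,c_k\in\mathbb R^2$ satisfy*

$$\sum_{p\in S}\ \min_{1\le j\le k}\|p-c_j\|^2\le R .$$

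*This holds even when $S$ consists of $N$ distinct integer points in a square of side $O(\sqrt N)$.*

The proof has two steps. First, one inequality shows that a clustering of our point set meets the bound $R$ exactly when it is a tiling by $k$ dominoes and L-shaped triples. Second, the pigeonhole principle shows that such a tiling encodes a satisfying assignment. Each of the $n$ variables is a row of points, and each clause is a column of $n+1$ points interleaved with the rows. Some row must take two points of the column, and it can do so only if its variable satisfies the clause. Every column crosses every row, so the formula need not be planar. The only hardness result we use is that of 3-SAT.

Several ingredients come from earlier work. The closest construction is Vattani's, which has rows of odd length that can be paired up in two ways, and points between the rows that are clustered upwards or downwards. That arrangement goes back to Papadimitriou's reduction for a planar k-median problem [13]. Encoding a truth value by a pairing also appears in [11] and [10], and bounding the cost of a cluster by counting its adjacent pairs is done in [10, Lemma 1]. Tiling by L-shaped triples is known to be hard [12], though we do not use this. Our contribution is the zigzag clause column, together with an inequality that is tight for both tile shapes and so makes weights unnecessary.

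Section 2 fixes notation and recalls two elementary facts. Section 3 contains the reduction, and Section 4 closes with remarks.

¹ The descriptions of [13] and [14] are from memory. The description of [2] follows its introduction; we have not examined the details in its Appendix A. No proof below depends on these works.

## 2. Preliminaries

**Definition 2.** *For a finite set $S\subset\mathbb R^2$, let $\mathrm{Opt}(S,k)$ be the minimum of the sum in Theorem 1 over all choices of $k$ centers. A cluster is a nonempty set $C\subseteq S$, and its cost is*

$$\mathrm{Cost}(C)=\frac1{|C|}\sum_{\{p,q\}\subseteq C}\|p-q\|^2, \tag{1}$$

*where the sum is over unordered pairs.*

**Definition 3.** *A clause is positive if none of its literals is negated, and negative if all of them are. A CNF formula is monotone if each of its clauses is positive or negative.*

The following facts are standard; see [8] for the first and [7] for the hardness of monotone satisfiability. We include their proofs.

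**Proposition 4.**

1. *$\mathrm{Opt}(S,k)$ is the least total cost of a partition of $S$ into at most $k$ clusters.*
2. *Satisfiability is NP-hard for monotone formulas with $n$ variables, $m/2$ positive clauses and $m/2$ negative clauses, where $m/2\le n\le 2m$.*

**Proof:** (1) If $\mu$ is the centroid of $C$, then expanding the squares gives

$$\sum_{p\in C}\|p-c\|^2=\mathrm{Cost}(C)+|C|\,\|c-\mu\|^2$$

for every $c\in\mathbb R^2$. So $\mathrm{Cost}(C)$ is the least cost of serving $C$ from one center. Both quantities in the statement therefore equal the minimum total squared distance over all choices of centers and all assignments of points to them.

(2) Satisfiability with at most three literals per clause is NP-hard [9]. Write each clause of such a formula as $P\vee Q$, where $P$ collects the unnegated literals and $Q$ the negated ones; either may be empty. Replace the clause by $(P\vee z)\wedge(Q\vee\bar z)$, using a new variable $z$ for each clause. Some value of $z$ satisfies both new clauses exactly when $P\vee Q$ holds. If there were $m/2$ clauses originally, then $m/2$ new variables and at most $3m/2$ old ones occur. □

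## 3. Reduction from monotone SAT to k-means

Let $F$ be a formula as in Proposition 4(2), with variables $v_1,\dots,v_n$ and clauses $D_1,\dots,D_m$, the positive clauses listed first. Section 3.1 states the properties of the instance $(S,k,R)$ built from $F$. Section 3.2 derives correctness from them, and Section 3.3 supplies the remaining coordinates.

### 3.1. Properties of the layout

We call $x$ the *position* and $y$ the *height* of a point $(x,y)$. The set $S\subset\mathbb Z^2$ consists of *row points*, at even heights, and *pegs*, at odd heights (see Figure 1). For an even integer $W$ and integers $0<a_1,\dots,a_m<W$, it has the following properties.

1. For each variable $v_i$, *row $i$* consists of the points $(x,2i)$ with $x=0,1,\dots,W$.

2. The pegs form $m+2$ *columns*. The two end columns are $\{(0,2i+1):1\le i\le n\}$ and $\{(W,2i+1):1\le i\le n\}$. The column of clause $D_j$ consists of pegs $q_{j,0},\dots,q_{j,n}$, where $q_{j,i}$ has height $2i+1$ and position $a_j$ or $a_j+1$. Pegs of different columns differ in position by at least 4.

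3. The pegs $q_{j,i-1}$ and $q_{j,i}$, which lie just below and just above row $i$, have different positions exactly when $v_i$ occurs in $D_j$.

4. If $D_j$ is positive, then $a_j$ is even and $a_j\le3m$. If $D_j$ is negative, then $a_j$ is odd and $a_j>3m$.

With $N=|S|$, we set

$$k=n\left(\frac W2+1\right),\qquad R=\frac{5N-7k}{6}.$$

A *domino* is a pair of points of $S$ at distance 1. An *L* is a triple of points of $S$ forming three corners of a unit square. A *tile* is a domino or an L.

```
       *                 *                    *              *
       |                 |                    |              |
row 3  o  o--o  o--o  o--o  o--o  o--o  o--o  o--o  o--o  o--o

       *                 *                       *           *
       |                 |                       |           |
row 2  o  o--o  o--o  o--o  o--o  o--o  o--o  o--o  o--o  o--o
                            |
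       *                    *                    *           *
       |                                         |           |
row 1  o--o  o--o  o--o  o--o  o--o  o--o  o--o  o--o  o--o  o
                         |                    |
                         *                    *
x =    0                 6  7                 13 14          18
```

Figure 1: The layout for $(v_1\vee v_2)\wedge(\bar v_1\vee\bar v_3)$, with row points `o` and pegs `*`. The lines show a partition into $k=30$ tiles, for $v_1$ false and $v_2,v_3$ true. Row 2 takes two pegs of the first clause, and row 1 takes two pegs of the second.

### 3.2. Correctness of the reduction

Let $G$ be the graph on $S$ that joins points at distance 1.

**Lemma 1.**

1. *Every cycle of $G$ has length at least 12.*
2. *Every cluster $C\subseteq S$ satisfies $\mathrm{Cost}(C)\ge(5|C|-7)/6$, with equality exactly when $C$ is a tile.*
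3. *$\mathrm{Opt}(S,k)\le R$ if and only if $S$ can be partitioned into $k$ tiles.*

**Proof:** (1) The row points induce disjoint paths, so a cycle contains a peg, say at height $h$. By Property 2, the neighbours of this peg on the cycle lie directly above and below it. The rest of the cycle leads from height $h+1$ to height $h-1$, so it contains a second peg at height $h$, at least 4 away from the first. Being closed, the cycle has at least 8 horizontal and at least 4 vertical edges.

(2) Suppose $C$ has $s$ points and spans $e$ edges of $G$. All other pairs in $C$ have squared distance at least 2, so Equation (1) gives

$$\mathrm{Cost}(C)\ \ge\ \frac1s\left(2\binom s2-e\right)\ =\ \frac{5s-7}{6}+\frac{s(s+1)-6e}{6s}. \tag{2}$$

If $s\ge12$, the last term is positive, because degrees in $G$ are at most 4 and hence $e\le2s$. If $s\le11$, then $C$ spans a forest by part 1. Hence $e\le s-1$, and

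$$s(s+1)-6e\ \ge\ (s-2)(s-3)\ \ge\ 0 .$$

This proves the inequality. Equality holds exactly when $s\in\{2,3\}$, $e=s-1$, and any non-adjacent pair has squared distance 2. These conditions describe the dominoes and the Ls.

(3) By part 2, a partition of $S$ into $k'\le k$ clusters costs at least $(5N-7k')/6\ge R$. Its cost equals $R$ exactly when $k'=k$ and every cluster is a tile. Now apply Proposition 4(1). □

**Lemma 2.** *$F$ is satisfiable if and only if $S$ can be partitioned into $k$ tiles.*

**Proof:** A *block* is a single row point or two adjacent row points. A tile lies among the corners of a unit grid square, and by Property 2 at most one of these corners is a peg. So every tile consists of one block and at most one peg, which is adjacent to a point of the block. Conversely, every such set with at least two points is a tile.

A row has $W+1$ points, so a partition of it into blocks needs at least $W/2+1$ of them. A partition with exactly this many has one singleton, at an even position $\sigma$, and is

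$$\{0,1\},\dots,\{\sigma-2,\sigma-1\},\ \{\sigma\},\ \{\sigma+1,\sigma+2\},\dots,\{W-1,W\}.$$

We say that the row is *split at $\sigma$*. In this partition, for $0\le a<W$,

$$a\text{ and }a+1\text{ lie in different blocks}\iff
\begin{cases}\sigma\le a&\text{if $a$ is even,}\\ \sigma>a&\text{if $a$ is odd.}\end{cases} \tag{3}$$

($\Rightarrow$) Take a satisfying assignment. Split row $i$ at $0$ if $v_i$ is true, and at $W$ if it is false. This gives $k$ blocks.

Attach each peg of the end columns to the block directly below it. In particular, every singleton block receives a peg. For each clause $D_j$, choose a variable $v_t$ that satisfies it. Attach $q_{j,i}$ to the block directly above it if $i<t$, and to the block directly below it if $i\ge t$.

The column of $D_j$ sends two pegs to row $t$ and one to every other row. The two sent to row $t$ have positions $a_j$ and $a_j+1$ by Property 3, so they go to different blocks by Property 4 and Equation (3). Pegs of different columns are too far apart to go to the same block. Thus no block receives two pegs, and we have a partition into $k$ tiles.

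($\Leftarrow$) Take a partition into $k$ tiles. It divides the $n$ rows into $k=n(W/2+1)$ blocks, so each row has exactly $W/2+1$ blocks. Hence row $i$ is split at some $\sigma_i$. Declare $v_i$ true if $\sigma_i\le3m$, and false otherwise.

Consider a clause $D_j$. Its column has $n+1$ pegs and there are only $n$ rows, so two of these pegs are tiled with blocks of the same row $i$. They must be $q_{j,i-1}$ and $q_{j,i}$. No tile has two pegs, so their neighbours in row $i$ lie in different blocks. In particular, their positions differ. By Properties 2 and 3, these positions are $a_j$ and $a_j+1$, and $v_i$ occurs in $D_j$. Now Equation (3) and Property 4 give the following.

- If $D_j$ is positive, then $\sigma_i\le a_j\le3m$, so $v_i$ is true.
- If $D_j$ is negative, then $\sigma_i>a_j>3m$, so $v_i$ is false.

In both cases $D_j$ is satisfied. □

### 3.3. The details of the layout

Let $W=6m+6$. Put $a_j=6j$ for the positive clauses ($j\le m/2$) and $a_j=6j+1$ for the negative clauses ($j>m/2$). For $0\le i\le n$, let

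$$q_{j,i}=\begin{cases}(a_j,\ 2i+1)&\text{if an even number of } v_1,\dots,v_i \text{ occur in } D_j,\\ (a_j+1,\ 2i+1)&\text{otherwise.}\end{cases}$$

The rows and end columns are as in Section 3.1. Properties 1, 3 and 4 hold by definition. The column of $D_j$ has its positions in $[6j,6j+2]$, and the end columns are at $0$ and $6m+6$, which gives Property 2.

The instance is computable in polynomial time. By Lemmas 1 and 2, $\mathrm{Opt}(S,k)\le R$ exactly when $F$ is satisfiable. Finally, since $m/2\le n\le2m$, all coordinates lie in $[0,6m+6]$, while $N\ge n(W+1)\ge3m^2$. So $S$ lies in a square of side $O(\sqrt N)$. This proves Theorem 1. □

## 4. Discussion

The reduction shows that planar k-means is hard on unweighted subsets of a small grid, with intended clusters of only two or three points. It bears on two parameters considered in [10, Section 4].

- The first is the ratio $\Delta$ of the largest to the smallest distance between input points. Mahajan et al. ask whether hardness persists when $\Delta$ is linear in the number of points. By Theorem 1 it persists even for $\Delta=O(\sqrt N)$. No smaller order is possible in the plane. If the smallest distance is 1, the open discs of radius $1/2$ around the points are disjoint and lie in a disc of radius $\Delta+1/2$, so $N\le(2\Delta+1)^2$.

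- The second is the number of centers. Our instances have $k=\Theta(N)$, and the proof does not determine how the running time must grow when $k$ is small. Bai, Fomin and Xu [3] give a planar algorithm using $N^{O(k/(\log k)^{2/3})}$ arithmetic operations, and prove W[1]-hardness with parameter $k$ in every fixed dimension $d\ge3$. We do not know whether the planar problem is fixed-parameter tractable in $k$.
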